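# A TRANSFER PRINCIPLE FROM GAUSSIAN APPROXIMATION TO THE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

We derive the validity of the bootstrap for an empirical process of i.i.d. observations from a Gaussian approximation of that process, however obtained. The index set is countable and may change with $n$, and the statistic is chosen independently of the data. No moment, entropy or tightness condition is imposed.

Suppose the process can be coupled in the supremum norm, with error tending to zero in probability, to Gaussian processes at all sample sizes between $n/(\log n)^{40}$ and $n$. Then Efron's bootstrap, with its weights scaled to unit length, is consistent in probability for bounded Lipschitz functionals. So is the unscaled bootstrap if the sample mean is uniformly consistent. This extends the direct half of the Giné–Zinn theorem beyond Donsker classes.

For approximations over bands, convex sets or all measurable sets, we bound the bootstrap error by the Gaussian errors at sample sizes from $n/(\lambda\ell)^2$ to $n$, where $\ell=\log n/\log\log n$ and $\lambda>1$ is arbitrary. No $\lambda<1$ will do.

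**1. Introduction and discussion.** A proof that the bootstrap of Efron (1979) works usually has two parts. The estimation error is first approximated by a Gaussian process, and the work is then repeated for the resampled data. Csörgő and Mason (1989) carried out the second part for weighted approximations on the real line and found that it never called for a new assumption on the distribution. They summed this up in an informal "metatheorem": a limit theorem obtained by weighted approximation has a bootstrap counterpart under the same conditions. They noticed that the parallel persists even when the approximating Gaussian processes grow without bound. Their statement describes a method, which has to be applied anew in each problem.

For empirical processes with a tight limit the matter was settled by Giné and Zinn (1990): subject to measurability, the bootstrap central limit theorem holds in probability exactly for the Donsker classes. Many confidence bands and tests, however, rest on processes that have no limit, such as kernel estimators and means of growing dimension. Here the proof in two parts is still the rule. [See Chernozhukov, Chetverikov and Kato (2013, 2016), Fang and Koike (2020), Giessing (2023), Cattaneo, Masini and Underwood (2026) and Lopes and Masini (2026). The general results of Austern and Syrgkanis (2020) and Huang (2026) rely on stability and moment conditions.] We know of no result that, without tightness, deduces the validity of the bootstrap from the Gaussian approximation itself. We prove two such results.

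Let $T$ be a countable set. We give $\mathbb L=\mathbb R^T$ the product $\sigma$-field and put $\|x\|=\sup_t|x(t)|\le\infty$. Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbb L$, let $\mu\in\mathbb L$ be the function to be estimated, and set

$$\alpha_m=m^{-1/2}\sum_{i=1}^m(X_i-\mu).\tag{1.1}$$

The set $T$, the law of $X$ and $\mu$ may all depend on the actual sample size $n$. Let $w_i$ be the number of times $X_i$ appears in a bootstrap sample of size $n$, and put

$$\alpha^*=n^{-1/2}\sum_{i=1}^n(w_i-1)X_i,\qquad s^2=\frac1n\sum_{i=1}^n(w_i-1)^2,\qquad \alpha^\circ=\alpha^*/s,\tag{1.2}$$

with $\alpha^\circ=0$ if $s=0$. Thus $\alpha^*$ is Efron's process and $\alpha^\circ$ is its version with weights of unit length, a scaling familiar from Mason and Newton (1992). We write $P^*$ and $E^*$ for conditioning on the data. Limits are taken as $n\to\infty$, and $\ell=\log n/\log\log n$.

For a nonrandom functional $\varphi=\varphi_n$ and for $S=\alpha^*$ or $\alpha^\circ$, the final aim is

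$$\sup_x\big|P^*\{\varphi(S)\le x\}-P\{\varphi(\alpha_n)\le x\}\big|\to_P0.\tag{1.3}$$

If $\varphi(\alpha_n)$ is finite and its largest atom tends to zero, (1.3) gives asymptotically correct coverage (see the Appendix). The choice $\varphi(x)=\sup_t|x(t)|/\sigma(t)$ yields confidence bands for $\mu$.

In Section 2 the Gaussian approximation is uniform over a class of sets, such as all bands. Let $\rho(m)$ be its largest error at sample sizes between $m$ and $n$, the Gaussian law being the same at each size. Then (1.3) holds for $\alpha^\circ$ and every $\varphi$ with sublevel sets in the class, provided that

$$\ell^2\rho\big(n/(\lambda\ell)^2\big)\to0\quad\text{for some }\lambda>1.\tag{1.4}$$

Under (1.4) we also find the necessary and sufficient condition for $\alpha^*$ to work when $\varphi$ is positive and homogeneous.

In Section 3 the approximation is a coupling. No rate is needed and the Gaussian law may vary with the sample size. For a fixed process the result is this:

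*If the law of $X$ does not depend on $n$, and $\|\alpha_n-G_n\|\to_P0$ for some centered Gaussian processes $G_n$, then $E^*h_n(\alpha^\circ)-Eh_n(\alpha_n)\to_P0$ for all uniformly bounded, uniformly Lipschitz, measurable $h_n$. The same holds for $\alpha^*$ if the sample mean converges uniformly to $\mu$ in probability.*

Section 4 contains examples. Section 5 shows that approximation at sample sizes of order $n$ is not enough for Efron's bootstrap in triangular arrays, and that the constant $1$ in (1.4) is critical.

The usual argument conditions on the data and compares the sample covariance with the true one. Our hypotheses say nothing about the sample covariance, so we condition on the weights instead. Following Hoeffding (1952) [see also Bücher and Kojadinovic (2019)], we consider two bootstrap replicates at once. As in the multiplier inequalities used by Giné and Zinn, we then express weighted sums through unweighted ones, here by grouping the observations that receive the same pair of weights. The sum over a large group can be replaced by a Gaussian sum.

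The difficulty lies in the small groups, which are neither nearly Gaussian nor, without tightness, negligible. We borrow a Gaussian summand from the groups already replaced, turn it back into observations, and merge it with the small group. In Section 3 a contraction inequality for convolutions makes the costs of these steps summable.

Our results concern the linear process (1.1); nonlinear estimators such as quantiles still need to be linearized. Also, $\varphi$ and $h_n$ must not depend on the data. This restriction cannot be dropped: if $X$ is standard normal in $\mathbb R^{2n}$, the Gaussian approximation is exact, while the bootstrap law lives on a subspace of dimension less than $n$.

**2. Transfer over classes of sets.** Since the weights sum to zero, we may take $\mu=0$. The letters $C$ and $c$ denote positive constants, absolute unless we say otherwise.

Let $V=(V_1,\dots,V_n)$, $n\ge2$, be an exchangeable vector with $\sum V_i=0$ and Euclidean length $|V|$, and let $V'$ be a copy of it. Let $G$ be a centered Gaussian element of $\mathbb L$, with copies $Y_1,Y_2,\dots$. All these are independent of each other and of the data. Put

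$$S=\sum V_iX_i,\quad S'=\sum V_i'X_i,\quad \Gamma=\sum V_iY_i,\quad\Gamma'=\sum V_i'Y_i.$$

LEMMA 2.1. *Let $h$ be measurable with $|h|\le1$. If*

$$|Eh(S)h(S')-Eh(\Gamma)h(\Gamma')|\le e\quad\text{and}\quad|Eh(S)-Eh(\Gamma)|\le e,$$

*then $E\{E^*h(S)-Eh(|V|G)\}^2\le3e+1/(n-1)$.*

PROOF. Put $g=Eh(\Gamma)=Eh(|V|G)$. The quantity to be bounded is

$$Eh(S)h(S')-2gEh(S)+g^2\le3e+Eh(\Gamma)h(\Gamma')-g^2.$$

Let $a=|V|$, $b=|V'|$ and $r=\langle V,V'\rangle/(ab)$, with $r=0$ if $ab=0$. Given the weights, $(\Gamma,\Gamma')$ is distributed as $(aG_1,bG_2)$, where $G_1,G_2$ are copies of $G$ with correlation $r$. Let $h(aG)=\sum_{k\ge0}h_{a,k}$ be the Wiener chaos expansion. By Mehler's formula [Janson (1997), Chapter 4],

$$E\{h(\Gamma)h(\Gamma')\mid V,V'\}=\sum_{k\ge0}r^k\langle h_{a,k},h_{b,k}\rangle.$$

The term $k=0$ has mean $g^2$. The terms with $k\ge2$ add up to at most $r^2$, by the Cauchy–Schwarz inequality.

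Given $b>0$, the coordinates of $V'/b$ have mean $0$, variance $1/n$ and covariances $-1/(n(n-1))$. Hence $E(r\mid a,b)=0$, so that the term $k=1$ has mean zero, and $Er^2\le1/(n-1)$. □

Call a class $\mathscr A$ of measurable sets *admissible* if it contains $\emptyset$ and $\mathbb L$ and is closed under finite intersections, translations and multiplication by nonzero reals. The bands $\{x:a(t)\le x(t)\le b(t),\ t\in T\}$, with infinite bounds allowed, form such a class. So do the measurable convex sets, and all measurable sets. For an admissible class put

$$\rho(m)=\max_{m\le k\le n}\ \sup_{A\in\mathscr A}|P\{\alpha_k\in A\}-P\{G\in A\}|.\tag{2.1}$$

The covariance of $G$ need not be that of $X$.

Let $v_i=(V_i,V_i')^\top$. A *cell* is a maximal set of indices having the same $v_i$, and this common value is its *coefficient*. Given an integer $m$, call a cell *large* if it has at least $m$ members and *small* otherwise. Let $W$ be the sum of the $2\times2$ matrices $v_iv_i^\top$ over all $i$ in large cells. Let $\Omega(m,J)$ be the event that there are at most $J$ cells and that

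$$m\,vv^\top\preceq W\quad\text{for the coefficient }v\text{ of every small cell},\tag{2.2}$$

where $\preceq$ is the positive semidefinite order.

THEOREM 2.1. *For every admissible class and all integers $J\ge1$ and $1\le m\le n/2$,*

$$\sup_{A\in\mathscr A}E\big(P^*\{S\in A\}-P\{|V|G\in A\}\big)^2\le6J\rho(m)+3P\{\Omega(m,J)^c\}+\frac1{n-1}.$$

PROOF. Fix weights in $\Omega(m,J)$ and sets $A,B\in\mathscr A$. We pass from $(S,S')$ to $(\Gamma,\Gamma')$ in steps, recording the change in the probability of $A\times B$. For all reals $a,b$ and all $y,z\in\mathbb L$,

$$\{x:ax+y\in A,\ bx+z\in B\}\in\mathscr A.$$

Conditioning on the other summands, we see that a sum of $k$ copies of $X$ with a common coefficient can be exchanged for a sum of $k$ copies of $G$, or conversely, at a cost of at most $\rho(m)$ whenever $m\le k\le n$.

Make this exchange in each large cell. The pair now contains an independent Gaussian summand $Z$ in $\mathbb L^2$ with covariance $W\otimes\operatorname{Cov}G$.

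Next take a small cell, with $j<m$ members and coefficient $v$. By (2.2),

$$Z=_{\mathscr D}v(\tilde Y_1+\dots+\tilde Y_m)+Z_1,$$

where the $\tilde Y_i$ are new copies of $G$ and $Z_1$ is an independent Gaussian pair with covariance $(W-mvv^\top)\otimes\operatorname{Cov}G$. Exchange the $\tilde Y_i$ for $m$ new copies of $X$. Together with the cell they form a sum of $m+j\le n$ copies of $X$ with coefficient $v$, which we exchange for $m+j$ copies of $G$. At a cost of $2\rho(m)$ the cell has become Gaussian and the summand $Z$ has been restored. It can therefore serve for the next small cell.

The total cost is at most $2J\rho(m)$. Taking $B=A$ and $B=\mathbb L$ and averaging over the weights, we can apply Lemma 2.1 with $e=2J\rho(m)+P\{\Omega(m,J)^c\}$. □

REMARK 1. Let $n$ be even and let $S$ be $n^{1/2}$ times the difference between the mean of a random half of the sample and the full mean. Then $V_i=\pm n^{-1/2}$. Outside an event of exponentially small probability there are four cells, each with at least $n/5$ members. Hence, for half-sampling,

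$$\sup_{A\in\mathscr A}E\big(P^*\{S\in A\}-P\{G\in A\}\big)^2\le C\{\rho(n/5)+n^{-1}\}.\tag{2.3}$$

For Efron's weights we need three facts. Let $(w_i')$ be an independent copy of $(w_i)$. The sum $q_i=w_i+w_i'$ is binomial $(2n,1/n)$, so

$$P\{q_i\ge q\}\le2^q/q!.\tag{2.4}$$

Let $n_{kl}=\#\{i:w_i=k,\ w_i'=l\}$ and $p_k=e^{-1}/k!$. Then $En_{kl}/n\to p_kp_l$, and changing one of the $2n$ draws changes $n_{kl}$ by at most $2$. By the bounded differences inequality [McDiarmid (1989)], for fixed $k,l$ and $\eta>0$,

$$P\{|n_{kl}/n-p_kp_l|>\eta\}\to0\quad\text{exponentially fast}.\tag{2.5}$$

Finally, $ns^2$ is Pearson's statistic for $n$ balls in $n$ equiprobable boxes, and so [Morris (1975)]

$$n^{1/2}(s^2-1)\to_{\mathscr D}N(0,2).\tag{2.6}$$

THEOREM 2.2. *For each $\lambda>1$ there are $C_\lambda,c_\lambda>0$, depending only on $\lambda$, such that for every admissible class and $n\ge3$,*

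$$\sup_{A\in\mathscr A}E\big(P^*\{\alpha^\circ\in A\}-P\{G\in A\}\big)^2\le C_\lambda\big\{\ell^2\rho\big(n/(\lambda\ell)^2\big)+n^{-c_\lambda}\big\}.\tag{2.7}$$

*The same bound holds with $\alpha^*$ and $sG$ in place of $\alpha^\circ$ and $G$, where $s$ is independent of $G$. One can take $c_3=1$.*

PROOF. We may assume that $n$ is large. Take $V_i=n^{-1/2}(w_i-1)$ and $m=\lceil n/(\lambda\ell)^2\rceil$. Choose $1<\lambda'<\lambda$ and $(\lambda'/\lambda)^2<\kappa<1$.

By (2.4), $\max_iq_i\le\lambda'\ell$ except with probability at most $n^{1-\lambda'+o(1)}$. In that case there are at most $J=\lceil(\lambda'\ell+1)^2\rceil$ cells, and every coefficient satisfies

$$m|v_i|^2\le m(q_i^2+2)/n\le\kappa.$$

The series $\sum_{k,l}p_kp_l(k-1,l-1)^\top(k-1,l-1)$ converges to the identity matrix $I$. Choose $K$ so that its partial sum over $k,l\le K$ has both eigenvalues above $\kappa$. By (2.5), except with exponentially small probability, all cells with $k,l\le K$ are large and $W\succeq\kappa I$. Then (2.2) holds, and Theorem 2.1 gives the bound for $\alpha^*$. For $\lambda=3$ take $\lambda'=5/2$.

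On the event just described, passing to $\alpha^\circ$ multiplies all the $v_i$ by one invertible diagonal matrix. This preserves the cells and (2.2). Now $|V|=1$ except with probability $n!/n^n$, and (2.7) follows. □

The factor $s$ is invisible in a fixed dimension, but not in general, as Fang and Koike (2020, Proposition 3.1) observed for i.i.d. multipliers and the Euclidean norm. Under (1.4) it is the only obstacle.

THEOREM 2.3. *Assume (1.4) for an admissible class that contains $\{\varphi\le x\}$ for every real $x$.*

(i) *Relation (1.3) holds for $S=\alpha^\circ$.*

(ii) *Suppose also that $\varphi(ax)=a\varphi(x)$ for $a>0$ and that $0<\varphi(G)<\infty$ a.s. Then (1.3) holds for $S=\alpha^*$ if and only if*

$$Q_n=\sup_{x>0}P\{x\le\varphi(G)\le(1+n^{-1/2})x\}\to0.\tag{2.8}$$

PROOF. Part (i) follows from Theorem 2.2, Proposition 1 of the Appendix and $\rho(n)\to0$.

The same argument shows that (1.3) holds for $\alpha^*$ if and only if the Kolmogorov distance $d_K$ between $s\varphi(G)$ and $\varphi(G)$ tends to zero. We may condition on $s>0$. Put $\xi=n^{1/2}\log\varphi(G)$ and $\zeta=n^{1/2}\log s$. The condition is then $d_K(\xi+\zeta,\xi)\to0$, and $\zeta\to_{\mathscr D}N(0,\frac12)$ by (2.6).

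If $Q_n\to0$, then $\sup_xP\{|\xi-x|\le a\}\to0$ for every $a$, and the condition follows from the tightness of $\zeta$. Conversely, suppose the condition holds and let $\zeta_1,\dots,\zeta_k$ be independent copies of $\zeta$. Then

$$d_K(\xi+\zeta_1+\dots+\zeta_k,\xi)\le k\,d_K(\xi+\zeta,\xi)\to0,$$

and therefore

$$\limsup Q_n\le\limsup\ \sup_xP\{x\le\zeta_1+\dots+\zeta_k\le x+1\}\le(\pi k)^{-1/2}.$$

Since $k$ is arbitrary, (2.8) follows. □

**3. Transfer of couplings.** Let $\mathrm{BL}$ be the class of measurable $h$ on $\mathbb L$ with $|h|\le1$ and $|h(x)-h(y)|\le\|x-y\|$. Put

$$\beta(U,U')=\sup_{h\in\mathrm{BL}}|Eh(U)-Eh(U')|,\qquad\delta(m)=\inf_G\beta(\alpha_m,G),$$

the infimum being over all centered Gaussian elements. Any coupling gives $\delta(m)\le E\min(2,\|\alpha_m-G\|)$.

THEOREM 3.1. *Suppose that*

$$\varepsilon_n=\max\{\delta(m):n/(\log n)^{40}\le m\le n\}\to0.\tag{3.1}$$

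*Then*

$$\sup_{h\in\mathrm{BL}}E\{E^*h(\alpha^\circ)-Eh(\alpha_n)\}^2\to0.\tag{3.2}$$

*If also $\|\alpha_n\|=o_P(n^{1/2})$, then (3.2) holds with $\alpha^*$ in place of $\alpha^\circ$.*

The exponent $40$ has not been optimized. The proof of Theorem 2.1 does not suffice here, because the number of cells grows while $\varepsilon_n$ may decrease arbitrarily slowly, and because (3.1) provides no common Gaussian law. We deal with both problems in four lemmas.

Products and powers of measures denote convolutions, and $\nu$ is the law of $X$. For a centered Gaussian law $\gamma$ and real $t\ge0$, let $\gamma^t$ be the centered Gaussian law with $t$ times the covariance. For a finite signed measure $\eta$ and $M>0$ put

$$|\eta|_M=\sup_{h\in\mathrm{BL}}\Big|\int h(M^{-1/2}x)\,\eta(dx)\Big|.$$

Thus $\delta(m)=\inf_\gamma|\nu^m-\gamma^m|_m$. Convolution with a probability measure does not increase $|\eta|_M$. Moreover,

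$$|\eta|_{M'}\le|\eta|_M\le(M'/M)^{1/2}|\eta|_{M'},\qquad M\le M',\tag{3.3}$$

and for centered Gaussian laws $\pi,\pi'$ and $t>0$,

$$|\pi^t-\pi'^{\,t}|_{tM}=|\pi-\pi'|_M.\tag{3.4}$$

The cost of replacing at most $m$ observations in the presence of a Gaussian summand of size $M$ is measured by

$$\Delta_\gamma(m,M)=\sup_{0\le j\le m}|(\nu^j-\gamma^j)\gamma^M|_M,$$

where $j$ runs over the integers.

LEMMA 3.1. *If $m\le M$ and $\Delta_\gamma(m,M)\le z\le\frac14$, then $\Delta_\gamma(m/4,64M)\le z/2$. If $\nu$ is centered Gaussian, this also holds with $j$ running over the reals.*

PROOF. Let $j\le m/4$, $a=\nu^j$ and $g=\gamma^j$. The measures $\eta_i=(a^i-g^i)\gamma^M$, $1\le i\le4$, satisfy $|\eta_i|_M\le z$. From

$$a^4-g^4=(a-g)\Big\{4g^3+\sum_{i=1}^3(a^i-g^i)g^{3-i}\Big\}$$

we get

$$4(a-g)\gamma^{3j+2M}=\eta_4\gamma^M-\sum_{i=1}^3\eta_1\eta_ig^{3-i}.\tag{3.5}$$

For $h\in\mathrm{BL}$ let $\tilde h(x)=\int h\big((x+y)/(8M^{1/2})\big)\eta_i(dy)$. Then $|\tilde h|\le z\le\frac14$. Since $\eta_i$ has total variation at most $2$, the Lipschitz constant of $\tilde h$ is at most $1/(4M^{1/2})$. Thus $4\tilde h(M^{1/2}\,\cdot)\in\mathrm{BL}$, and $|\eta_1\eta_i|_{64M}\le z/4$.

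The right side of (3.5) therefore has norm $|\cdot|_{64M}$ at most $7z/4$. Since $3j+2M\le64M$, the lemma follows. □

LEMMA 3.2. *Let $\pi,\pi'$ be centered Gaussian laws with $|\pi-\pi'|_N\le z\le\frac14$. Then*

$$|(\pi^\theta-\pi'^{\,\theta})\pi'|_N\le2z\theta^{1/8},\qquad0\le\theta\le1.$$

PROOF. Use Lemma 3.1 for real $j$, with $\pi^{1/N}$ and $\pi'^{\,1/N}$ in the roles of $\nu$ and $\gamma$. By (3.3) and (3.4), $\Delta_\gamma(N,N)\le z$. After $i$ applications of the lemma, (3.4) gives

$$\Delta_\gamma(256^{-i}N,N)=\Delta_\gamma(4^{-i}N,64^iN)\le2^{-i}z.$$

For $\theta>0$ choose $i$ with $256^{-i-1}<\theta\le256^{-i}$. □

The next lemma shows that one Gaussian law serves for all neighboring sample sizes. The covariances of the approximating sums are nearly additive in the sample size, and we adapt the doubling argument of Hyers (1941) for nearly additive functions.

LEMMA 3.3. *There are absolute constants $\varepsilon_*,C$ with the following property. If $\delta(m)<\varepsilon\le\varepsilon_*$ for $N\le m<2N$, and $|\nu^N-\gamma^N|_N\le\varepsilon$, then $\Delta_\gamma(N,8N)\le C\varepsilon$.*

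PROOF. For $0\le r<N$ choose centered Gaussian laws $\pi_r$ with $|\nu^{N+r}-\pi_r|_N\le2\varepsilon$. Let $r'\in\{0,\dots,N-1\}$ be congruent to $-2r$ modulo $N$. Then $2(N+r)+(N+r')=k_rN$ with $k_r\in\{3,4,5\}$. Comparison with $\nu^{k_rN}$ shows that $\Pi_r=\pi_r^2\pi_{r'}$ satisfies

$$|\Pi_r-\gamma^{k_rN}|_N\le11\varepsilon.\tag{3.6}$$

Fix $r_0$ and put $r_{j+1}=r_j'$. Every real function $f$ on $\{0,\dots,N-1\}$ satisfies the telescoping identity

$$\sum_{j\ge0}(-1)^j2^{-j-1}\{2f(r_j)+f(r_{j+1})\}=f(r_0).\tag{3.7}$$

Let $\theta_r^+$ be the sum of $2^{-j-1}$ over the even $j$ with $r_j=r$, and let $\theta_r^-$ be the corresponding sum over odd $j$. Put

$$\Pi^\pm=\prod_r\Pi_r^{\theta_r^\pm},\qquad t^\pm=N\sum_r\theta_r^\pm k_r.$$

Applying (3.7) to the entries of the covariance of $\pi_r$, and to $f(r)=N+r$, we obtain

$$\Pi^+=\pi_{r_0}\Pi^-,\qquad t^+=N+r_0+t^-.\tag{3.8}$$

Also $t^-\le5N/3$. Replace the factors of $\Pi^\pm$ one at a time, using (3.6) and Lemma 3.2. This gives

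$$|(\Pi^\pm-\gamma^{t^\pm})\gamma^{5N}|_N\le22\varepsilon\sum_r(\theta_r^\pm)^{1/8}\le22\varepsilon\sum_{j\ge0}2^{-(j+1)/8}\le C\varepsilon.$$

By (3.8), therefore, $|(\pi_{r_0}-\gamma^{N+r_0})\gamma^{5N+t^-}|_N\le C\varepsilon$. Since $|\nu^{r_0}\gamma^N-\pi_{r_0}|_N\le3\varepsilon$, we conclude that

$$|(\nu^{r_0}-\gamma^{r_0})\gamma^{6N+t^-}|_N\le C\varepsilon.$$

As $6N+t^-\le8N$, this settles every exponent $r_0<N$. The exponent $N$ is covered by the hypothesis. □

LEMMA 3.4. *Let $R=2^{13}$, let $i\ge0$ be an integer, and let $N\ge R^i$ be a power of $R$. Suppose that $\delta(m)<\varepsilon\le\varepsilon_*$ for $NR^{-i}\le m<2N$, and that $|\nu^N-\gamma^N|_N\le\varepsilon$. Then, with $\theta=2^{-i}$,*

$$\Delta_\gamma(\theta^{17}N,8\theta N)\le C\varepsilon\theta.$$

*Here $\varepsilon_*$ and $C$ are again absolute constants.*

PROOF. Put $N_k=NR^{-k}$ and $\gamma_0=\gamma$. For $1\le k\le i$ choose $\gamma_k$ with $|\nu^{N_k}-\gamma_k^{N_k}|_{N_k}\le\varepsilon$. Since $\nu^{N_{k-1}}=(\nu^{N_k})^R$, we have

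$$|\gamma_k^t-\gamma_{k-1}^t|_t\le(R+1)\varepsilon$$

for $t=N_{k-1}$, and then for every $t>0$ by (3.4). With (3.3) this yields

$$\Delta_{\gamma_{k-1}}(m,M)\le\Delta_{\gamma_k}(m,M)+3(R+1)\varepsilon,\qquad m\le M.\tag{3.9}$$

Let $z=C_1\varepsilon$, where $C_1$ exceeds both $6(R+1)$ and the constant in Lemma 3.3. Decrease $\varepsilon_*$ so that $z\le\frac14$. By that lemma, $\Delta_{\gamma_i}(N_i,8N_i)\le z$. Applying Lemma 3.1 and (3.9) alternately, $i$ times each, gives

$$\Delta_\gamma(4^{-i}N_i,\ 8\cdot64^iN_i)\le z.$$

Another $i$ applications of Lemma 3.1 give $\Delta_\gamma(16^{-i}N_i,\ 8\cdot64^{2i}N_i)\le2^{-i}z$, which is the assertion. □

PROOF OF THEOREM 3.1. Fix an integer $K\ge2$, and let $N$ be the largest power of $R$ not exceeding $n/(5000K^2)$. Thus $n/N\le CK^2$. Put $\varepsilon=\varepsilon_n+1/n$. For large $n$ choose $\gamma$ with $|\nu^N-\gamma^N|_N\le\varepsilon$, and let $G$ have law $\gamma$.

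Put $\theta_q=1$ for $q\le K$. For $q>K$ let $\theta_q$ be the power of $\frac12$ in $(q^{-3}/2,q^{-3}]$. If $q\le\log n$ and $n$ is large, then $\theta_q^{13}N\ge n/(\log n)^{40}$, so Lemma 3.4 gives

$$\Delta_\gamma(\theta_q^{17}N,8\theta_qN)\le C\varepsilon\theta_q.\tag{3.10}$$

Let $V$ be the weight vector of either $\alpha^\circ$ or $\alpha^*$, and let $s'$ be the value of $s$ for the second replicate. Let $\Omega$ be the event that

$$s,s'\in[\tfrac12,2],\qquad n_{01},n_{10}\ge n/8,\qquad\max_iq_i\le\log n,$$

and that $\#\{i:q_i=q\}\le\theta_q^{17}N$ for all $q>K$. By (2.4)–(2.6) and Markov's inequality,

$$\limsup P\{\Omega^c\}\le\tau_K=CK^2\sum_{q>K}q^{51}2^q/q!,$$

and $\tau_K\to0$ as $K\to\infty$.

Fix weights in $\Omega$. The coefficient $v=(a,b)^\top$ of a cell on which $q_i=q$ has $|a|+|b|\le2(q+2)n^{-1/2}$. The choice of $N$ and $\theta_q$ therefore ensures that

$$8\theta_qN(|a|+|b|)^2\le1/36.\tag{3.11}$$

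Let $h\in\mathrm{BL}$ and let $H(x,y)$ be $h(x)h(y)$ or $h(x)$. For fixed $y,z$, the function $x\mapsto H(ax+y,bx+z)$ is bounded by $1$. Its Lipschitz constant is at most $|a|+|b|\le(8\theta_qN)^{-1/2}$.

Cut each cell with $q\le K$ into blocks of $N$ indices and a remainder of fewer than $N$. A cell with $q>K$ is regarded as a remainder in its entirety. Every remainder thus has at most $\theta_q^{17}N$ members.

Replacing the $X_i$ by the $Y_i$ in one block changes $EH$ by at most $\varepsilon$, so replacing all blocks costs at most $CK^2\varepsilon$. The blocks of the cells counted by $n_{01}$ and $n_{10}$ contain at least $n/9$ indices for each of the two cells. Hence the pair now contains an independent Gaussian summand with covariance $W\otimes\operatorname{Cov}G$, where $W\succeq I/36$.

For any remainder, (3.11) allows us to split off from this summand an independent part $vZ$, with $Z$ of law $\gamma^{8\theta_qN}$. By (3.10) the remainder can then be made Gaussian at a cost of $C\varepsilon\theta_q$, and the Gaussian summand stays available. There are at most $q+1$ cells for each $q$, and $\sum_q(q+1)\theta_q\le CK^2$. So Lemma 2.1 applies with $e=CK^2\varepsilon+2P\{\Omega^c\}$, and

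$$\limsup\ \sup_{h\in\mathrm{BL}}E\{E^*h(S)-Eh(|V|G)\}^2\le6\tau_K.\tag{3.12}$$

Cutting the sum that defines $\alpha_n$ into blocks and one remainder shows in the same way that $\beta(\alpha_n,G)\le CK^2\varepsilon\to0$. For $S=\alpha^\circ$ we have $P\{|V|=1\}\to1$. For $S=\alpha^*$, the extra hypothesis and $\beta(\alpha_n,G)\to0$ give $\|G\|=o_P(n^{1/2})$, so by (2.6)

$$\beta(sG,G)\le E\min(2,|s-1|\,\|G\|)\to0.$$

In both cases $Eh(|V|G)$ can be replaced by $Eh(\alpha_n)$ in (3.12). The left side then no longer depends on $K$, and we let $K\to\infty$. □

COROLLARY 3.1. *Suppose that the law of $X$ and $\mu$ do not depend on $n$, and let $L_n>0$ be nondecreasing. If, on some probability space, $\|\alpha_n/L_n-G_n\|\to_P0$ for centered Gaussian elements $G_n$, then*

$$\sup_{h\in\mathrm{BL}}E\{E^*h(\alpha^\circ/L_n)-Eh(\alpha_n/L_n)\}^2\to0.$$

*The same holds for $\alpha^*$ if $\|\alpha_n\|=o_P(n^{1/2}L_n)$.*

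PROOF. Apply Theorem 3.1 to $X/L_n$. For $m\le n$ we have $\beta(\alpha_m/L_n,\,L_mG_m/L_n)\le\beta(\alpha_m/L_m,G_m)$, which gives (3.1). □

A countable Donsker class satisfies these hypotheses with $L_n=1$ and a single tight Gaussian law. This special case is the direct half of the in-probability theorem of Giné and Zinn (1990) for such classes.

COROLLARY 3.2. *Assume (3.1). Let $\varphi:\mathbb L\to(-\infty,\infty]$ be measurable, with $\varphi(x)\le\varphi(y)+\|x-y\|$ and*

$$\lim_{\eta\downarrow0}\ \limsup_{n}\ \sup_xP\{x\le\varphi(\alpha_n)\le x+\eta\}=0.$$

*Then (1.3) holds for $\alpha^\circ$, and also for $\alpha^*$ if $\|\alpha_n\|=o_P(n^{1/2})$.*

PROOF. The indicator of $\{\varphi\le x\}$ lies between two functions of $\varphi$, with values in $[0,1]$ and Lipschitz constant $1/\eta$, which differ only where $|\varphi-x|\le\eta$. Theorem 3.1 then shows that the difference in (1.3) tends to zero in mean square, uniformly in $x$. Proposition 1 completes the proof. □

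**4. Examples: Weighted empirical processes and means of growing dimension.** In each example only an approximation for the original sample is quoted.

EXAMPLE 1. Let $U$ be uniform on $(0,1)$ and $X(l)=l(U)$. Here $l=l_1-l_2$ runs through a countable class of differences of nondecreasing left-continuous functions. Assume that

$$\sup_l\{|l_1(t)|+|l_2(t)|+|l_1(1-t)|+|l_2(1-t)|\}=o(t^{-1/2}L(t)),\qquad t\downarrow0,$$

where $L$ is positive, nonincreasing and slowly varying at zero. The class need not be Donsker, and the variances may be infinite.

Corollary 3.2 of Csörgő, Csörgő, Horváth and Mason (1986) couples $\alpha_n/L(1/n)$ to Gaussian processes with error $o_P(1)$. The uniform law of large numbers holds for monotone functions with an integrable envelope, so our Corollary 3.1 applies to $\alpha^*$. For resample size $n$, the bootstrap validity that Csörgő and Mason (1989) obtain through their Theorem 2.4 thus follows from the primary theorem.

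EXAMPLE 2. Let $u_m$ be the uniform empirical process and $0<\tau<\frac12$. Mason and van Zwet (1987) construct Brownian bridges $B_m$ such that

$$\sup_{0<t<1}|u_m(t)-B_m(t)|/(t(1-t))^{1/2-\tau}=O_P(m^{-\tau}).$$

For $0\le\tau'<\tau$ and rational $t\in(0,1)$ put

$$X(t)=n^{\tau'}(I\{U\le t\}-t)/(t(1-t))^{1/2-\tau}.$$

Then (3.1) holds and $\|\alpha_n\|=O_P(n^{\tau'})$. Efron's bootstrap is therefore consistent for the expectations of uniformly bounded measurable functionals of $u_n$ whose Lipschitz constants in the weighted norm are $O(n^{\tau'})$. Theorem 2.1 of Csörgő and Mason (1989), which couples the bootstrap process to a bridge independent of the data, is confined to $\tau<\frac14$. Validity extends to the whole range $\tau<\frac12$ of the primary approximation.

EXAMPLE 3. Suppose that a central limit theorem over rectangles or convex sets gives $\rho(m)\le(a_n/m)^\kappa$ for a fixed $\kappa>0$. For statistics with sublevel sets in that class, (1.3) holds for half-sampling if $a_n=o(n)$, and for $\alpha^\circ$ if $a_n=o(n/\ell^{2+2/\kappa})$. Direct arguments in particular models can give better rates, and uniformity over the sets. The present statement applies whatever assumptions produced the central limit theorem.

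EXAMPLE 4. Let $X=\Lambda\xi$, where $\Lambda$ is any linear map and $\xi$ has $d=d_n$ i.i.d. coordinates. Their law is fixed and has mean $0$, variance $1$, a bounded density and a finite fourth moment.

By Theorem 1.1 of Bobkov, Chistyakov and Götze (2013), the relative entropy of a standardized sum of $m$ such variables with respect to $N(0,1)$ is $O(1/m)$. Additivity of relative entropy and Pinsker's inequality give $\rho(m)=O((d/m)^{1/2})$ for the class of all measurable sets. Also, the total variation distance between $sG$ and $G$ is at most $E\min(1,Cd^{1/2}|s-1|)$, which tends to zero if $d=o(n)$. By Theorem 2.2 and Proposition 1, Efron's bootstrap satisfies (1.3) for *every* sequence of measurable statistics $\varphi_n$ as soon as

$$d=o(n/\ell^6).$$

If the third moment vanishes and the sixth is finite, the relative entropy is $O(1/m^2)$. Then $\alpha^\circ$ works for every statistic when $d=o(n^2/\ell^8)$, and $\alpha^*$ does when $d=o(n)$. The last condition cannot be relaxed, because for $\Lambda=I$ and the Euclidean norm, (2.8) is equivalent to $d=o(n)$.

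For comparison, Fang and Koike (2020) validate Efron's bootstrap for the Euclidean norm of an isotropic vector when $d=o(n^{3/4})$ under fourth moments, and when $d=o(n)$ in the sub-Gaussian case. They do not assume independent coordinates.

**5. The range of sample sizes and the rate.** Empirical bootstraps of self-normalized maxima are known to fail in some cases where the Gaussian approximation is accurate (arXiv:2612.33613, Theorem 3.6). We now locate the boundary for the linear process. The example is a sparse normal mixture below the detection threshold, of the kind studied by Ingster (1997).

THEOREM 5.1. *Let $0<\lambda<1$. There are an integer $a$ and symmetric laws on $\mathbb R^d$, $d=n^a$, with the following properties. For the class of all Borel sets, and $G$ with the covariance of $X$,*

$$\rho\big(n/(\lambda\ell)^2\big)=O(1/n).$$

*Nevertheless, for $\varphi=\|\cdot\|$, the supremum in (1.3) tends to $1$ in probability for both $\alpha^*$ and $\alpha^\circ$.*

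PROOF. Put $m_0=n/(\lambda\ell)^2$, choose $\lambda<\kappa<1$, and let

$$X=Y+b\sigma e_J,\qquad b^2=2\kappa^2m_0\log d.$$

Here $Y$ is standard normal in $\mathbb R^d$, $\sigma$ is a random sign, $e_J$ is a uniformly chosen coordinate vector, and the three are independent.

Let $m_0\le m\le n$ and $u=bm^{-1/2}$, so that $u^2\le2\kappa^2\log d$. The likelihood ratio of $Y+u\sigma e_J$ with respect to $Y$ is $d^{-1}\sum_jZ_j$, where the $Z_j=e^{-u^2/2}\cosh(uY(j))$ are i.i.d. with mean $1$. Choose $1<p\le2$ with $p\kappa^2<1$. By convexity,

$$EZ_1^p\le e^{p(p-1)u^2/2}\le d^{\,p(p-1)\kappa^2}.$$

The inequality of von Bahr and Esseen (1965) gives

$$E\Big|d^{-1}\sum_jZ_j-1\Big|^p\le2d^{1-p}E|Z_1-1|^p\le8d^{-(p-1)(1-p\kappa^2)}.$$

Adding $u\sigma e_J$ to $Y$ thus changes its law by at most $8d^{-c}$ in total variation, where $c>0$ depends only on $\kappa$ and $p$. Now $\alpha_m$ is distributed as $Y$ plus $m$ independent summands of this kind. Removing them one at a time shows that $\alpha_m$ is within $8nd^{-c}$ of $Y$.

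The covariance of $X$ is $(1+b^2/d)I$, so $G$ is within $Cb^2d^{-1/2}$ of $Y$. Both bounds are $O(1/n)$ if $a\ge\max(5,2/c)$.

It remains to examine the bootstrap. We have $\max_iw_i/\ell\to_P1$ [see Raab and Steger (1998)], and with probability tending to one the indices $J_1,\dots,J_n$ are distinct. Let $i$ be the first index with maximal weight. The Gaussian part of $\alpha^*(J_i)$ is $O_P(1)$, so

$$|\alpha^*(J_i)|=(w_i-1)bn^{-1/2}+O_P(1)=(\kappa/\lambda+o_P(1))(2\log d)^{1/2}.$$

Take $x=\kappa'(2\log d)^{1/2}$ with $1<\kappa'<\kappa/\lambda$. Then $P^*\{\|\alpha^*\|\le x\}\to_P0$, and the same holds for $\alpha^\circ$ because $s\to_P1$. On the other hand,

$$P\{\|\alpha_n\|\le x\}=P\{\|Y\|\le x\}+o(1)\to1.\qquad\square$$

By (2.3), half-sampling is consistent in this example. The failure of Efron's scheme is caused by its largest multiplicities.

REMARK 2. The bounds of Section 2 control the *squared* bootstrap error by $\rho$. No procedure can avoid this loss in general. Let $2\le K\le cn$ and $u=(K/n)^{1/2}$. On the real line take $X=(1+KB)^{1/2}Y$, where $Y$ is standard normal and $B$ is an independent Bernoulli variable with mean $1/K$ or $(1+u)/K$.

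Given the $B_i$, the variable $\alpha_m$ is normal with a variance of at least $1$. This random variance has mean $2$ or $2+u$, and its own variance is at most $2K/m$. A second-order Taylor expansion of the normal density in its variance gives $\rho(m)\le CK/m$ for the Borel sets, under either law.

The two values of $P\{\alpha_n\le1\}$ therefore differ by at least a constant multiple of $u$, if $c$ is small. The Kullback–Leibler divergence between the two samples is at most $2nu^2/K=2$. By the two-point method [Tsybakov (2009), Section 2.3], every estimator of $P\{\alpha_n\le1\}$ has mean squared error at least a constant multiple of $K/n$ under one of the laws. So (2.3) is of the optimal order, and (2.7) with $\lambda=3$ is optimal up to a factor $\ell^4$. We do not know whether the factor $\ell^2$ in front of $\rho$ in (1.4) is needed.

## APPENDIX

**Passage to distribution functions and to coverage.** The two propositions are standard in substance. In both, $F$ and $F^*$ are nondecreasing right-continuous functions from $\mathbb R$ to $[0,1]$, and $F^*$ is random.

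PROPOSITION 1. *If $E\{F^*(x)-F(x)\}^2\le\omega$ for all $x$, where $0<\omega\le1$, then $E\sup_x|F^*(x)-F(x)|\le4\omega^{1/3}$.*

PROOF. Let $k=\lceil\omega^{-1/3}\rceil$. The sets $\{x:(j-1)/k\le F(x)<j/k\}$, $1\le j\le k+1$, partition the line into intervals. On each of them, by monotonicity, $|F^*-F|$ exceeds the larger of its two end values by at most $1/k$. An end value is taken as a limit from within if the endpoint does not belong to the interval, and each has second moment at most $\omega$. The expected supremum is thus at most $1/k+\{2(k+1)\omega\}^{1/2}\le4\omega^{1/3}$. □

PROPOSITION 2. *Let $F=F_n$ be the distribution function of a real random variable $Z_n$. Suppose that its largest jump tends to zero and that $\sup_x|F^*(x)-F(x)|\to_P0$. If $0<u<1$ and $c^*=\inf\{x:F^*(x)\ge u\}$, then $P\{Z_n\le c^*\}\to u$.*

PROOF. Both $F(Z_n)$ and $F(Z_n-)$ are asymptotically uniform on $(0,1)$, and hence so are $F^*(Z_n)$ and $F^*(Z_n-)$. It remains to note that

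$$\{F^*(Z_n)<u\}\subset\{Z_n\le c^*\}\subset\{F^*(Z_n-)\le u\}.\qquad\square$$
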